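# A Sharp Threshold for the Testability of the Anchor Words Assumption in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyaldenhoven, Ke, Li & Montiel Olea showed that the anchor words assumption can be tested. Their critical value is infeasible, and their power guarantee needs documents whose length is of order $V^2$, where $V$ is the vocabulary size. For a fixed number of non-degenerate topics, we determine how large a violation must be before it can be detected. First, we give a test based on one linear program with closed-form critical values. It has correct size in finite samples over the entire null hypothesis, and it attains the minimax separation rate even with three words per document. Second, we find the exact detection threshold. A violation can be detected when every separable model misfits some word by more than $(1+\epsilon)\log V$, measured as half a chi-square distance. Document lengths need only grow, at any rate. At $(1-\epsilon)\log V$ there is an alternative against which every valid test has asymptotically trivial power.

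JEL codes: C12, C38, C55

KEYWORDS: Anchor Words, Topic Models, Minimax Testing, Detection Boundary, Sample Splitting.

## 1 Introduction

A topic model describes $D$ documents as mixtures of $K$ distributions over $V$ words. These distributions are commonly identified by assuming that each topic has an *anchor word*, which no other topic uses (Donoho & Stodden 2003; Arora, Ge & Moitra 2012). Estimation under this assumption is well understood (Bing, Bunea & Wegkamp 2020; Ke & Wang 2022, 2024). Much less is known about checking it.

Freyaldenhoven, Ke, Li & Montiel Olea (2023), henceforth FKLM, proved that the assumption is testable. Building on Recht, Re, Tropp & Bittorf (2012) and Gillis (2013), they characterize it by the feasibility of a linear program. Their Theorem 2 turns this characterization into a valid test, and their Corollary 1 shows that the test is consistent when $(V,D,K)$ is fixed and the documents grow.

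Three questions remain open in their work.

- Their critical value is a supremum over the null hypothesis and cannot be computed in practice. The bootstrap that replaces it is justified only pointwise and asymptotically. Is there a feasible test with exact size control and good power?
- Their power bound is informative only for document lengths of order $V^2$, however many documents there are. Can many short documents replace a few long ones?
- What is the smallest violation that any test can detect?

This paper answers these questions. Our size guarantees need no regularity conditions. Our power guarantees hold uniformly over alternatives with a fixed number of non-degenerate topics (Definition 1).

Our first result (Theorem 1) is a test that takes one singular value decomposition and one linear program. Let $\Delta_2$ be the population version of FKLM's statistic, rescaled to be of order one for a fixed violation. With $D$ documents of length $N\ge3$, the test detects violations of order

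$$\Delta_2\asymp\sqrt{\frac{V\log V}{ND}},\qquad\text{whereas FKLM's bound requires}\qquad\Delta_2\gtrsim\frac V{\sqrt N}.$$

Our second and main result (Theorem 2) uses a finer measure of violation, $\Lambda$. This is the misfit of the worst-fitted word under the best separable model, measured as half a chi-square distance. A second test detects $\Lambda\gtrsim\log V$ for all document lengths $N\ge3$. It detects $\Lambda\ge(1+\epsilon)\log V$ once $V$, $N$ and $ND/(V\log V)$ exceed a constant.

Our third result (Theorem 3) shows that no valid test improves on the rate in Theorem 1, or on the constant one in Theorem 2.

Two ideas drive the upper bounds. We spend a small part of each document on sorting the documents into a bounded number of cells, and pool the remaining words within cells. Pooling always preserves the null hypothesis, and we show that it also preserves violations. The exact constant rests on a geometric fact (Lemma 4). To check that a nearby separable model fits all $V$ words, it is essentially enough to check its $K$ anchors and a fixed list of $O(\log^KV)$ words.

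Several ingredients come from earlier work. Splitting within documents appears in Ding, Rohban, Ishwar & Saligrama (2013), and splitting counts to test after clustering in Neufeld, Gao, Popp, Battle & Witten (2024). Bhattacharyya & Kannan (2020) average over sets of documents to remove noise. Our frequency normalization follows Ke & Wang (2022). Lemma 4 is in the spirit of the coresets of Agarwal, Har-Peled & Varadarajan (2004). The lower bound uses the truncated second moment method of sparse detection (Ingster 1997; Donoho & Jin 2004).

Among related testing results, Cai, Ke & Turner (2023) give an optimal test of whether a corpus has more than one topic. Bai et al. (2026) develop sample-splitting tests for linear systems whose coefficients are estimated from an i.i.d. sample. In our setting the individual coefficients need not be consistently estimable. We know of no earlier minimax result for testing anchor words.

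Section 2 sets up the problem, Section 3 gives the tests and theorems, and Section 4 concludes. The longer proofs are in Appendix A.

## 2 Model

### 2.1 Notation

Let $3\le K\le\min\{V,D\}$. The matrices $A\in\mathbb R^{V\times K}$ and $W\in\mathbb R^{K\times D}$ are column stochastic and have rank $K$. Their product $P=AW=(p_{vd})$ has no zero row. We write $P_v$ for row $v$, $P_{\bullet d}$ for column $d$, and $P^{\rm row}$ for $P$ with its rows rescaled to sum to one. The usual vector norms are $|\cdot|_1$ and $|\cdot|_2$.

Document $d$ has $N_d\ge3$ tokens. Put $n=\sum_dN_d$, $N_{\min}=\min_dN_d$ and $\omega_d=N_d/n$. For $y,z\in\mathbb R^D$, let

$$\langle y,z\rangle=\sum_d\omega_dy(d)z(d),\qquad\|y\|^2=\langle y,y\rangle,\qquad\|y\|_1=\sum_d\omega_d|y(d)|.$$

Word $v$ has *frequency* $f_v=\langle P_v,\mathbf 1\rangle$ and *profile* $x_v=P_v/f_v$. Thus $\sum_vf_v=1$ and $\langle x_v,\mathbf 1\rangle=1$. The row space of $P$ is $\mathcal X$.

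Let $\mathcal S_K$ be the set of real matrices with $V$ rows in which some $K$ rows, the *generators*, yield every row as a nonnegative combination. The matrix $P$ has an anchor word factorization exactly when $P\in\mathcal S_K$. Applying the same linear map to every row preserves membership in $\mathcal S_K$, with the same generator indices.

### 2.2 Statistical model

We observe independent vectors $Y_{\bullet d}\sim\text{Multinomial}(N_d,P_{\bullet d})$, and $K$ is known. The null set $\Theta_0$ consists of all pairs $(A,W)$ in which every topic has an anchor word. A test, possibly randomized, is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ at every point of $\Theta_0$.

### 2.3 The size of a violation

We study power over the following class.

**Definition 1.** *For $\kappa\in(0,1)$, the matrix $P=AW$ is $\kappa$-regular if*

- *(R1) $f_v\ge\kappa/V$ for all $v$;*
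- *(R2) $x_v(d)\le1/\kappa$ for all $v,d$;*
- *(R3) $\sum_vf_v\langle x_v,y\rangle^2\ge\kappa\|y\|^2$ for all $y\in\mathcal X$.*

For equal document lengths, (R1) is the condition in FKLM's Corollary 1. Condition (R2) holds if every topic accounts for a share of at least $\kappa$ of the corpus. Condition (R3) keeps $P$ away from rank $K-1$, and Proposition 1 shows that it cannot be dropped. Word frequencies may differ by a factor of order $V$, and $P$ may have zero entries.

Following FKLM, let $\mathcal C_K$ be the set of $V\times V$ matrices with trace $K$ and $0\le C_{vu}\le C_{uu}\le1$ for all $u,v$. For each word, define the norm

$$\|y\|_{(v)}^2=\frac12\sum_d\frac{N_d\,y(d)^2}{\max\{p_{vd},\kappa f_v\}}.$$

**Definition 2.** *The violation of the anchor words assumption at $P$ is measured by*

$$\Delta_\infty(P)=\min_{C\in\mathcal C_K}\max_v\Big\|x_v-\sum_uC_{vu}x_u\Big\|,\qquad\Lambda(P)=\inf_{Q\in\mathcal S_K}\max_v\|P_v-Q_v\|_{(v)}^2.$$

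*We define $\Delta_2(P)$ like $\Delta_\infty(P)$, with the root mean square over $v$ in place of the maximum.*

For equal lengths, FKLM's criterion $\min_{C\in\mathcal C_K}\|CP^{\rm row}-P^{\rm row}\|_F$ equals $\sqrt{V/D}\,\Delta_2(P)$. Apart from the floor $\kappa f_v$, the quantity $\|P_v-Q_v\|_{(v)}^2$ is half of Pearson's chi-square distance between the expected counts of word $v$. This is the quadratic approximation to their Kullback–Leibler divergence.

Each measure vanishes exactly when $P\in\mathcal S_K$. For $\Delta_2$ and $\Delta_\infty$ this is FKLM's Theorem 1, applied with column $d$ repeated $N_d$ times. For $\Lambda$, take matrices in $\mathcal S_K$ converging to $P$, and pass to a subsequence with fixed generator indices. The generators' row sums stay away from zero, so the coefficients are bounded and a subsequence of them converges.

Every $\kappa$-regular $P$ satisfies

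$$\Delta_2(P)\le\Delta_\infty(P)\le\kappa^{-1/2},\qquad\Lambda(P)\le\frac{Kn}{2V}.\tag{1}$$

For the first bound, take a diagonal zero-one $C$ and use $\|x_v\|^2\le1/\kappa$. For the second, replace the $K$ rarest rows of $P$ by vanishing multiples of the rows of $W$. These words have $\|P_v\|^2_{(v)}\le nf_v/2$ and $f_v\le1/(V-K+1)\le K/V$.

## 3 Main Theoretical Results

### 3.1 Pooling the documents

Fix $\eta\in\{1/8,1/16,1/32,\dots\}$. Both tests start with four steps.

**Step 1.** Put the tokens of each document in random order, which makes them i.i.d. with law $P_{\bullet d}$. Set aside the first $m_d=\lceil\eta N_d\rceil$ pairs $(X_{di},X'_{di})$ as the *pilot*.

**Step 2.** With $\mathbf e_v$ the coordinate vectors of $\mathbb R^V$, compute

$$\hat P_{\bullet d}=\frac1{m_d}\sum_i\mathbf e_{X_{di}},\qquad\hat F=\operatorname{diag}\Big(\sum_d\omega_d\hat P_{\bullet d}\Big),\qquad\hat\Sigma=\sum_d\frac{\omega_d}{m_d}\sum_i\mathbf e_{X_{di}}\mathbf e_{X'_{di}}^\top.$$

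Let $\hat U$ hold the top $K$ left singular vectors of $\hat F^{-1/2}\hat\Sigma\hat F^{-1/2}$. Give document $d$ the score $g_d=\hat U^\top\hat F^{-1/2}\hat P_{\bullet d}\in\mathbb R^K$.

**Step 3.** Divide $[-1/\eta,1/\eta)^K$ into cubes of side $\eta$. Documents whose scores share a cube form a *cell*, and those with scores outside all cubes form one outer cell. If $\hat F$ is singular, put all documents in one cell. The number of nonempty cells is $L\le\min\{D,(2/\eta^2)^K+1\}$.

**Step 4.** Let $\theta=\min_d(1-2m_d/N_d)$. Keep each non-pilot token of document $d$ independently with probability $\theta N_d/(N_d-2m_d)$. Let $Z_{v\ell}$ count the kept occurrences of word $v$ in cell $\ell$.

We always have $\theta\ge1/3$, and $\theta\ge1-4\eta$ if $N_{\min}\ge1/\eta$. Given the pilot, $Z$ has mean $\mu$, where

$$\mu_{v\ell}=\theta\sum_{d\in\ell}N_dp_{vd}.\tag{2}$$

Under the null hypothesis $\mu\in\mathcal S_K$, however poor the cells may be.

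For $z,\nu\in\mathbb R_+^L$ and $a\in(0,1)$, define (with $0/0=0$)

$$G(z,\nu)=\sum_\ell\frac{(z_\ell-\nu_\ell)^2}{2\max\{z_\ell,\nu_\ell\}},\qquad t(a)=\Big(\sqrt{\log(1/a)}+\sqrt{2L}\Big)^2.$$

**Lemma 1.** *For every $P$, $v$ and $a$, we have $\mathbb P(G(Z_v,\mu_v)>t(a)\mid\text{pilot})\le a$. For all $z,\nu\in\mathbb R_+^L$,*

$$|z-\nu|_1\le\sqrt{2G(z,\nu)|z|_1}+2G(z,\nu).\tag{3}$$

*Proof.* See Appendix A.1. ∎

### 3.2 A feasible test with the optimal rate

If $Z$ has a zero row, the test $\phi_1$ does not reject. Otherwise put

$$\rho_v=2\sqrt{\frac{2t(\alpha/V)}{|Z_v|_1}}+\frac{4t(\alpha/V)}{|Z_v|_1}.$$

The test rejects unless some $C\in\mathcal C_K$ with $C\mathbf 1=\mathbf 1$ satisfies

$$\big|(CZ^{\rm row}-Z^{\rm row})_v\big|_1\le\rho_v+(C\rho)_v\qquad\text{for all }v.\tag{4}$$

This is a linear feasibility problem with $O(V^2+VL)$ variables and constraints.

**Theorem 1.** *The test $\phi_1$ is valid at level $\alpha$ for every $\eta$. Moreover, there is $\eta_0(K,\kappa)>0$ with the following property. For $\eta\le\eta_0$ and $\beta\in(0,1)$, there is $B_0=B_0(K,\kappa,\alpha,\beta,\eta)$ such that $\phi_1$ has power at least $1-\beta$ at every $\kappa$-regular $P$ with*

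$$\Delta_\infty(P)\ge B_0\sqrt{\frac{V\log V}n}.$$

*The same conclusion holds with $\Delta_2$ in place of $\Delta_\infty$.*

*Proof.* Under the null, every row of $\mu^{\rm row}$ is a convex combination of $K$ generator rows. Let each generator represent itself. The weights then form a matrix $C\in\mathcal C_K$ with $C\mathbf 1=\mathbf 1$ and $C\mu^{\rm row}=\mu^{\rm row}$.

With probability at least $1-\alpha$, we have $G(Z_v,\mu_v)\le t(\alpha/V)$ for all $v$. On this event (3) gives

$$|Z_v^{\rm row}-\mu_v^{\rm row}|_1\le2|Z_v-\mu_v|_1/|Z_v|_1\le\rho_v,$$

and (4) follows from the triangle inequality. The power statement is proved in Appendix A.2. ∎

*Remark 1.* For equal lengths $N$, FKLM's sufficient condition for power, their inequality (51), requires $\Delta_2>\sqrt{V(V-K)/N}$. By (1), no regular alternative meets it unless $N>\kappa V(V-K)$. Theorem 1 improves the guaranteed separation by a factor of order $\sqrt{VD/\log V}$. It detects a fixed violation with $O(V\log V)$ documents of three words each.

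*Remark 2.* The proof of validity uses only that the cells are a function of the pilot. Any other clustering rule also gives a valid test.

### 3.3 A test with the optimal constant

The test $\phi_2$ rejects unless there is a nonnegative $V\times L$ matrix $\nu\in\mathcal S_K$, with generators $a_1,\dots,a_K$, such that

$$G(Z_v,\nu_v)\le t\Big(\frac\alpha{2V}\Big)\ \text{ for all }v,\qquad G(Z_{a_k},\nu_{a_k})\le t\Big(\frac\alpha{2K}\Big)\ \text{ for all }k.\tag{5}$$

**Theorem 2.** *Fix $K$, $\kappa$, and $\alpha,\beta,\epsilon\in(0,1)$.*

*(a) The test $\phi_2$ is valid at level $\alpha$ for every $\eta$.*

*(b) For $\eta\le\eta_0(K,\kappa)$, there is $B_0$ such that $\phi_2$ has power at least $1-\beta$ at every $\kappa$-regular $P$ with $\Lambda(P)\ge B_0\log V$.*

*(c) There is $\eta_0'(K,\kappa,\epsilon)>0$ such that, for $\eta\le\eta_0'$, the following holds for some $B_0$. If $\min\{V,\ N_{\min},\ n/(V\log V)\}\ge B_0$, then $\phi_2$ has power at least $1-\beta$ at every $\kappa$-regular $P$ with*

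$$\Lambda(P)\ge(1+\epsilon)\log V.$$

*The constants $B_0$ depend only on $(K,\kappa,\alpha,\beta,\epsilon,\eta)$.*

*Proof.* Under the null, take $\nu=\mu$, with a fixed set of true anchor words as generators. Lemma 1 and a union bound give (5) with probability at least $1-\alpha$. Parts (b) and (c) are proved in Appendix A.3. ∎

*Remark 3.* With a single critical value, the triangle inequality would give only $4\log V$. The data can lie $\sqrt{\log V}$ from the truth, and the fitted model another $\sqrt{\log V}$ from the data. For anchors, the second inequality in (5) removes the second term. For other words, Lemma 4 removes the first term, because only $O(\log^KV)$ of them matter.

*Remark 4.* For fixed $(K,\eta)$, condition (5) can be decided in polynomially many arithmetic operations. Enumerate the generator indices, and eliminate the $K$ coefficients of each word separately. What remains is $O(V)$ polynomial conditions of bounded degree in $KL$ unknowns (Renegar 1992). The exponent is large, so $\phi_1$ is the test to compute in practice.

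### 3.4 Can any test do better?

Call the document lengths *balanced* if the documents can be divided into $K$ blocks, each with at least $n/(2K)$ tokens. Equal lengths are balanced.

**Theorem 3.** *There is $\kappa_0(K)>0$ such that the following holds for $\kappa\le\kappa_0$ and $\epsilon\in(0,1)$, with constants $b_0,B_0>0$ depending only on $(K,\epsilon)$. Suppose the lengths are balanced and $\min\{V,n/(V\log V)\}\ge B_0$. Then there is a $\kappa$-regular $P=AW$ with*

$$\Lambda(P)\ge(1-\epsilon)\log V\qquad\text{and}\qquad\Delta_\infty(P)\ge\Delta_2(P)\ge b_0\sqrt{\frac{V\log V}n},$$

*at which every test valid at level $\alpha$ has power at most $\alpha+\epsilon$.*

*Proof.* See Appendix A.4. ∎

The alternative does not depend on the test. The bound therefore applies even to a test designed for this one alternative.

To remove the tuning parameter, let $\phi^*$ reject if, for some $j\ge1$, the test $\phi_2$ with $\eta=2^{-j-2}$ and level $2^{-j}\alpha$ rejects.

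**Corollary 1.** *The test $\phi^*$ is valid at level $\alpha$. Fix $K$, $\kappa\le\kappa_0$ and $\epsilon\in(0,1)$. Let $V$, $N_{\min}$ and $n/(V\log V)$ tend to infinity at any rates, with balanced lengths. Then, with infima over $\kappa$-regular $P$,*

$$\inf_{\Lambda(P)\ge(1+\epsilon)\log V}\mathbb E_P[\phi^*]\to1,\qquad\sup_{\phi\text{ valid}}\ \inf_{\Lambda(P)\ge(1-\epsilon)\log V}\mathbb E_P[\phi]\to\alpha.$$

*Proof.* Validity follows from a union bound. The first limit is Theorem 2(c) for one large $j$ and arbitrary $\beta$. The second follows from Theorem 3 with arbitrarily small $\epsilon$, and from the constant test $\phi\equiv\alpha$. ∎

*Remark 5.* FKLM's consistency result follows as well, with no added assumptions. Fix $(V,D,K)$ and $P\notin\mathcal S_K$, and subsample every document to length $N_{\min}$. Then $P$ is $\kappa$-regular for some $\kappa$, and $\Lambda(P)$ is a positive multiple of $N_{\min}$. By Theorem 2(b), the power of $\phi^*$ tends to one.

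Without (R3), the threshold must grow with the number of documents.

**Proposition 1.** *Let $K=3$, $V=4$ and $\kappa=1/2$. Let the lengths be equal, and let $D$ be a multiple of four. There is an absolute constant $b_0>0$ such that, for every $\epsilon\in(0,1)$, every valid test has power at most $\alpha+\epsilon$ at some $P=AW$ satisfying (R1), (R2) and $\Lambda(P)\ge b_0\epsilon\sqrt D$.*

*Proof.* See Appendix A.5. ∎

## 4 Conclusion

The anchor words assumption can be tested by linear programming, with finite-sample size control and at the minimax rate, from documents of three words. For non-degenerate topics, the exact detection threshold is a misfit of $\log V$ in one word.

The results have limits. The constants $B_0$ are not optimized and may grow quickly with $K$, and we have not studied the tests numerically. The exact constant is proved only for growing document lengths. Its value for bounded lengths remains open, as does the threshold for weak topics.

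## References

Agarwal, P. K., Har-Peled, S. & Varadarajan, K. R. (2004), 'Approximating extent measures of points', *Journal of the ACM* **51**(4).

Arora, S., Ge, R. & Moitra, A. (2012), 'Learning topic models: going beyond SVD', *Proceedings of FOCS*.

Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. & Torgovitsky, A. (2026), 'Inference for linear systems with unknown coefficients', arXiv:2604.24904.

Bhattacharyya, C. & Kannan, R. (2020), 'Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\text{data}))$ time via subset smoothing', *Proceedings of SODA*.

Bing, X., Bunea, F. & Wegkamp, M. (2020), 'A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics', *Bernoulli* **26**(3).

Cai, T. T., Ke, Z. T. & Turner, P. (2023), 'Testing high-dimensional multinomials with applications to text analysis', arXiv:2301.01381.

Ding, W., Rohban, M. H., Ishwar, P. & Saligrama, V. (2013), 'Topic discovery through data dependent and random projections', *Proceedings of ICML*.

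Donoho, D. & Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *Annals of Statistics* **32**(3).

Donoho, D. & Stodden, V. (2003), 'When does non-negative matrix factorization give a correct decomposition into parts?', *Advances in Neural Information Processing Systems* **16**.

Freyaldenhoven, S., Ke, S., Li, D. & Montiel Olea, J. L. (2023), 'On the testability of the anchor words assumption in topic models'. Later issued as Federal Reserve Bank of Philadelphia Working Paper 25-14. Our comparisons and numbering refer to the version of August 19, 2023.

Gillis, N. (2013), 'Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices', *SIAM Journal on Matrix Analysis and Applications* **34**(3).

Ingster, Y. I. (1997), 'Some problems of hypothesis testing leading to infinitely divisible distributions', *Mathematical Methods of Statistics* **6**.

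Ke, Z. T. & Wang, M. (2022), 'Using SVD for topic modeling', *Journal of the American Statistical Association*.

Ke, Z. T. & Wang, J. (2024), 'Entry-wise eigenvector analysis and improved rates for topic modeling on short documents', arXiv:2405.17806.

Laurent, B. & Massart, P. (2000), 'Adaptive estimation of a quadratic functional by model selection', *Annals of Statistics* **28**(5).

Neufeld, A., Gao, L. L., Popp, J., Battle, A. & Witten, D. (2024), 'Inference after latent variable estimation for single-cell RNA sequencing data', *Biostatistics* **25**(1).

Recht, B., Re, C., Tropp, J. & Bittorf, V. (2012), 'Factoring nonnegative matrices with linear programs', *Advances in Neural Information Processing Systems* **25**.

Renegar, J. (1992), 'On the computational complexity and geometry of the first-order theory of the reals, Parts I–III', *Journal of Symbolic Computation* **13**(3).

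Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**(4).

## A Main Appendix

Below, $B$ denotes a positive constant that depends only on $(K,\kappa)$. The constant $B'$ may also depend on $(\alpha,\beta,\eta,\epsilon)$. Both can change from line to line. Put

$$R=\sqrt{\log V},\qquad\sigma_v=\frac R{\sqrt{nf_v}},\qquad\sigma=\max_v\sigma_v.$$

For regular $P$, (R1) gives $\sigma^2\le V\log V/(\kappa n)$, and (R2) gives

$$\sqrt{\frac\kappa2}\,\frac{R\|y\|}{\sigma_v}\le\|f_vy\|_{(v)}\le\frac1{\sqrt{2\kappa}}\,\frac{R\|y\|}{\sigma_v}\qquad(y\in\mathbb R^D).\tag{6}$$

We write $\Pi$ for the orthogonal projection, under $\langle\cdot,\cdot\rangle$, onto the vectors that are constant on cells. The orthogonal projection onto $\mathcal X$ is $\Pi_{\mathcal X}$.

### A.1 Proof of Lemma 1

Condition on the pilot and fix $v$. The counts $Z_{v\ell}$ are independent across $\ell$, and each is a sum of independent Bernoulli variables.

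For such a sum with mean $m>0$, Chernoff's inequality bounds either tail at $z\ge0$ by $e^{-I(z)}$, where $I(z)=z\log(z/m)-z+m$. Since $I''(z)=1/z$, we have $I(z)\ge(z-m)^2/(2\max\{z,m\})$. The right side is monotone on each side of $m$. Hence each term of $G(Z_v,\mu_v)$ exceeds $s$ with probability at most $2e^{-s}$. Terms with $m=0$ vanish.

It follows that $G(Z_v,\mu_v)$ is stochastically smaller than $L\log2+\chi^2_{2L}/2$. Lemma 1 of Laurent & Massart (2000) gives $\mathbb P(\chi_k^2\ge k+2\sqrt{ks}+2s)\le e^{-s}$. The first claim follows, because $L\log2+L+\sqrt{2Ls}+s\le(\sqrt s+\sqrt{2L})^2$.

By Cauchy–Schwarz, $|z-\nu|_1^2\le2G(z,\nu)(|z|_1+|z-\nu|_1)$. Solving this quadratic inequality gives (3). ∎

### A.2 Proof of Theorem 1

We first record a consequence of regularity. By (R3), the operator $z\mapsto\sum_vf_v\langle x_v,z\rangle x_v$ on $\mathcal X$ has an inverse of norm at most $1/\kappa$. Given $y\in\mathcal X$, let $z$ be its preimage and set $\chi_y(v)=\langle x_v,z\rangle$. Then $\chi_y$ is linear in $y$. With $H=\kappa^{-3/2}$,

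$$y(d)=\sum_vp_{vd}\chi_y(v),\qquad\max_d|y(d)|\le\max_v|\chi_y(v)|\le H\|y\|.\tag{7}$$

**Lemma 2.** *Let $P$ be $\kappa$-regular, and let $\eta$ be small enough in terms of $(K,\kappa)$. There is $B'$ such that, if $n\ge B'V\log V$, the following hold with probability at least $1-\beta/3$.*

*(a) $\|\Pi y\|_1\ge\|y\|/(2H)$ for all $y\in\mathcal X$.*

*(b) If also $N_{\min}\ge B'$, then $\|y-\Pi y\|\le B\eta\|y\|$ for all $y\in\mathcal X$.*

*Proof.* Let $F=\operatorname{diag}(f_v)$ and $\Omega=\operatorname{diag}(\omega_d)$. Put $S=F^{-1/2}P\Omega^{1/2}$ and $\hat S=\hat F^{-1/2}\hat P\Omega^{1/2}$. Jensen's inequality gives

$$|S^\top a|_2^2\le\sum_d\omega_d\sum_vp_{vd}a_v^2/f_v=|a|_2^2.$$

So $\|S\|_{\rm op}\le1$, and likewise $\|\hat S\|_{\rm op}\le1$ whenever $\hat F$ is invertible. By (R3), the $K$ nonzero eigenvalues of $SS^\top$ are at least $\kappa$.

STEP 1: *The singular vectors.* We use Theorem 1.6 of Tropp (2012). It concerns independent centered $V\times V$ matrices $E_i$ of norm at most $r$, for which $\sum_i\mathbb EE_iE_i^\top$ and $\sum_i\mathbb EE_i^\top E_i$ have norm at most $s^2$. It states that

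$$\mathbb P\Big(\Big\|\sum_iE_i\Big\|_{\rm op}\ge\eta\Big)\le2V\exp\Big(-\frac{\eta^2}{2s^2+2r\eta/3}\Big).$$

For a pilot pair $(X,X')$, let $T$ be either $\mathbf e_X\mathbf e_{X'}^\top/\sqrt{f_Xf_{X'}}$ or $\mathbf e_X\mathbf e_X^\top/f_X$. By (R1) and (R2), $\|T\|_{\rm op}\le V/\kappa$, and both $\mathbb ETT^\top$ and $\mathbb ET^\top T$ have norm at most $V/\kappa^2$. The weights $\omega_d/m_d$ sum to one over all pairs, and each is at most $1/(\eta n)$. So the inequality applies to the weighted, centered matrices with $r,s^2\le BV/(\eta n)$.

Thus, with probability at least $1-\beta/9$,

$$\|F^{-1/2}\hat\Sigma F^{-1/2}-SS^\top\|_{\rm op}\le\eta,\qquad\|\hat FF^{-1}-I\|_{\rm op}\le\eta.$$

On this event $\hat F^{-1/2}\hat\Sigma\hat F^{-1/2}$ is within $B\eta$ of the rank-$K$ matrix $SS^\top$. Its singular values beyond the $K$-th are at most $B\eta$, so $\|(I-\hat U\hat U^\top)SS^\top\|_{\rm op}\le B\eta$. Therefore

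$$|a-\hat U\hat U^\top a|_2\le B\eta|a|_2\quad\text{for all }a\text{ in the range of }S.\tag{8}$$

STEP 2: *An unbiased estimate of $y$ is nearly constant on cells.* For $y\in\mathcal X$ put $h_y(d)=\chi_y^\top\hat P_{\bullet d}$. Let $\|y\|=1$, so that $|h_y(d)|\le H$.

The vector $a=F^{1/2}\chi_y=S\Omega^{1/2}z$ lies in the range of $S$, and $|a|_2\le H$. Let $\lambda=\hat U^\top a$. From $\|\hat S\|_{\rm op}\le1$ and (8),

$$\|h_y-(\lambda^\top g_d)_d\|\le|\hat F^{1/2}\chi_y-\hat U\hat U^\top a|_2\le B\eta.$$

Within a cube, $\lambda^\top g_d$ varies by at most $H\eta\sqrt K$. Also $\sum_d\omega_d|g_d|_2^2=\|\hat U^\top\hat S\|_F^2\le K$, so the outer cell has weight at most $K\eta^2$. Approximate $h_y$ by a constant on each cube and by zero on the outer cell. This gives

$$\|h_y-\Pi h_y\|\le B\eta\quad\text{for all unit }y\in\mathcal X.\tag{9}$$

STEP 3: *Removing the pilot noise.* For fixed unit $y$, the coordinates of $h_y-y$ are independent and centered, with variances at most $H^2/m_d$. For an orthonormal basis $y_1,\dots,y_K$ of $\mathcal X$, we therefore have

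$$\mathbb E\sum_{j,k}\langle y_j,h_{y_k}-y_k\rangle^2\le\frac{K^2H^2}{\eta n},\qquad\mathbb E\sum_k\|h_{y_k}-y_k\|^2\le\frac{KH^2}{\eta N_{\min}}.$$

By Markov's inequality and linearity, $\langle y,h_y\rangle\ge3/4$ for all unit $y\in\mathcal X$, with probability at least $1-\beta/9$. Then (9) gives

$$H\|\Pi y\|_1\ge\langle\Pi y,h_y\rangle=\langle y,\Pi h_y\rangle\ge3/4-B\eta\ge1/2,$$

which is (a).

If $N_{\min}\ge B'$, then in the same way $\|h_y-y\|\le\eta$ for all unit $y\in\mathcal X$, with probability at least $1-\beta/9$. Together with (9), this gives (b). ∎

*Proof of the power statement.* By (1), a large $B_0$ makes $n/(V\log V)$ as large as we need. With probability at least $1-2\beta/3$, Lemma 2(a) holds and

$$G(Z_v,\mu_v)\le t\big(\beta/(3V)\big)\le B'\log V\quad\text{for all }v.\tag{10}$$

Work on this event. Since $|\mu_v|_1=\theta nf_v$ and $G$ is symmetric, (3) gives $|Z_v-\mu_v|_1\le B'nf_v\sigma_v$. Hence $|Z_v|_1\ge|\mu_v|_1/2$, and both $\rho_v$ and $|Z^{\rm row}_v-\mu_v^{\rm row}|_1$ are at most $B'\sigma$.

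Suppose that $C$ satisfies (4). Then $|(C\mu^{\rm row}-\mu^{\rm row})_v|_1\le B'\sigma$ for all $v$. Because $\mu^{\rm row}_{v\ell}=\sum_{d\in\ell}\omega_dx_v(d)$, the left side equals $\|\Pi(x_v-\sum_uC_{vu}x_u)\|_1$. Lemma 2(a) now gives $\Delta_\infty(P)\le B'\sqrt{V\log V/n}$. This is impossible if $B_0>B'$, so the test rejects. ∎

### A.3 Proof of Theorem 2

*Proof of part (b).* By (1), we may again assume that $n/(V\log V)$ is large. Work on the event where Lemma 2(a) and (10) hold.

Define $(Jy)_\ell=\theta\sum_{d\in\ell}N_dy(d)$. Then $JP_v=\mu_v$, and $|Jy|_1\ge n\|y\|/B$ for $y\in\mathcal X$. Let $\Phi$ be the Euclidean projection onto $J\mathcal X$, followed by the inverse of $J|_{\mathcal X}$. Then $\Phi\mu_v=P_v$ and $\|\Phi z\|\le B\sqrt L\,|z|_1/n$.

If $\nu$ satisfies (5), two applications of (3) give $|\mu_v-\nu_v|_1\le B'nf_v\sigma_v$. The matrix with rows $Q_v=\Phi\nu_v$ lies in $\mathcal S_K$ and satisfies $\|P_v-Q_v\|\le B'f_v\sigma_v$. By (6), $\Lambda(P)\le B'\log V$. So the test rejects if $B_0>B'$. ∎

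Part (c) needs two lemmas. The first says that pooling loses almost no information.

**Lemma 3.** *Let $P$ be $\kappa$-regular and let $\eta$ be small in terms of $(K,\kappa)$. Suppose that the conclusion of Lemma 2(b) holds, $N_{\min}\ge1/\eta$, and $\sigma\le\eta^{3/2}/L$. Then there is a linear map $\Phi:\mathbb R^L\to\mathbb R^D$, determined by $P$ and the pilot, with $\Phi\mu_v=P_v$ for all $v$ and*

$$\|\Phi z-\Phi\nu\|_{(v)}\le(1+B\sqrt\eta)\sqrt{G(z,\nu)}$$

*whenever $z,\nu\in\mathbb R^L_+$ satisfy $G(z,\mu_v)\le2\log V$ and $G(z,\nu)\le2\log V$.*

*Proof.* Let $\ell(d)$ be the cell of document $d$, and let $\bar\omega(d)$ be the total weight of that cell. For an orthonormal basis $(y_k)$ of $\mathcal X$, put $r(d)^2=\sum_k(y_k-\Pi y_k)(d)^2$. Then $\|r\|\le B\eta$. Define

$$\mathcal D=\{d:\ r(d)\le\sqrt\eta,\ \ \bar\omega(d)\ge\eta/L\}.$$

The complement of $\mathcal D$ has weight at most $B\eta$.

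Let $\Pi'y=\mathbf 1_{\mathcal D}\Pi y$, where $\mathbf 1_{\mathcal D}$ multiplies coordinatewise. By (7) and Lemma 2(b), $\|y-\Pi'y\|\le B\sqrt\eta\|y\|$ on $\mathcal X$. Hence

$$T=\big(I-(I-\Pi')\Pi_{\mathcal X}\big)^{-1}$$

exists, $\|Ty-y\|\le B\sqrt\eta\|y\|$ for all $y\in\mathbb R^D$, and $T\Pi'y=y$ for $y\in\mathcal X$.

For $z\in\mathbb R^L$, put $\tilde z(d)=z_{\ell(d)}/(\theta n\bar\omega(d))$ and $\Phi z=T(\mathbf 1_{\mathcal D}\tilde z)$. By (2), $\tilde\mu_v=\Pi P_v$, so $\Phi\mu_v=P_v$. Also

$$G(z,\nu)=\frac\theta2\sum_dN_d\frac{(\tilde z(d)-\tilde\nu(d))^2}{\max\{\tilde z(d),\tilde\nu(d)\}}.\tag{11}$$

By (3), both $z$ and $\nu$ are within $Bnf_v\sigma_v$ of $\mu_v$ in $|\cdot|_1$. For $d\in\mathcal D$, the values $\tilde z(d)$ and $\tilde\nu(d)$ are therefore within $BLf_v\sigma/\eta\le B\sqrt\eta f_v$ of $\tilde\mu_v(d)$. Moreover $|\tilde\mu_v(d)-p_{vd}|\le f_vr(d)\|x_v\|\le B\sqrt\eta f_v$. So on $\mathcal D$,

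$$\max\{\tilde z(d),\tilde\nu(d)\}\le(1+B\sqrt\eta)\max\{p_{vd},\kappa f_v\}.$$

With (11) and $\theta\ge1-4\eta$, this gives $\|\mathbf 1_{\mathcal D}(\tilde z-\tilde\nu)\|_{(v)}^2\le(1+B\sqrt\eta)G(z,\nu)$. By (6), $T$ expands $\|\cdot\|_{(v)}$ by a factor of at most $1+B\sqrt\eta$. ∎

The second lemma is deterministic. Its main difficulty is that different words are measured on very different scales $\sigma_v$.

**Lemma 4.** *Let $P$ be $\kappa$-regular, and let $\mathcal F\supseteq\mathcal X$ be a subspace of $\mathbb R^D$ of dimension at most $L$. Call $Q\in\mathcal S_K$ a candidate if its rows lie in $\mathcal F$ and $\max_v\|P_v-Q_v\|_{(v)}\le3R$. Suppose $\sigma$ and $\delta>0$ are small in terms of $(K,\kappa)$.*

*Then there is a nonempty set $\mathcal W$ of at most $B''(\log V)^K$ words, where $B''=B''(K,\kappa,L,\delta)$, such that every candidate with generators $a_1,\dots,a_K$ satisfies*

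$$\sqrt{\Lambda(P)}\le\max_{v\in\mathcal W\cup\{a_1,\dots,a_K\}}\|P_v-Q_v\|_{(v)}+B\delta R.$$

*Proof.* STEP 1: *The structure of a candidate.* Put $q_v=Q_v/f_v$, $y_v=\Pi_{\mathcal X}q_v$ and $s_k=y_{a_k}$. By (6), the points $x_v$, $q_v$ and $y_v$ are within $B\sigma_v$ of each other.

Write $q_v=\sum_k\lambda_{vk}q_{a_k}$ with $\lambda_{vk}\ge0$, so that $y_v=\sum_k\lambda_{vk}s_k$. Taking inner products with $\mathbf 1$ shows that $\sum_k\lambda_{vk}\le2$.

For a unit vector $u\in\mathcal X$, (R3) gives a word with $|\langle x_v,u\rangle|\ge\sqrt\kappa$. Then $|\langle y_v,u\rangle|\ge\sqrt\kappa/2$, and so $\max_k|\langle s_k,u\rangle|\ge\sqrt\kappa/4$. Hence $s_1,\dots,s_K$ is a basis of $\mathcal X$. Its vectors and its coordinate functionals have norm at most $B$.

Define a linear map $\Gamma:\mathcal X\to\mathcal F$ by $\Gamma s_k=q_{a_k}-s_k$. Then $q_v=(I+\Gamma)y_v$ for all $v$, and $\|\Gamma\|_{\rm op}\le B\sigma$. Therefore

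$$\|\Gamma x_v\|\le\|q_v-y_v\|+B\sigma\|x_v-y_v\|\le B\sigma_v.$$

Now $\|\Gamma\|_*=\max_v\|\Gamma x_v\|/\sigma_v$ is a norm on the linear maps from $\mathcal X$ to $\mathcal F$, a space of dimension at most $KL$. Every candidate has $\|\Gamma\|_*\le B$. Fix a $\delta$-net $\mathcal G$ of this ball with at most $(B/\delta)^{KL}$ elements. By (R3), every such linear map also satisfies $\|\cdot\|_{\rm op}\le B\sigma\|\cdot\|_*$.

STEP 2: *Generators have few possible locations.* Let $a=a_k$ be a generator of a candidate. Let $\psi$ be the linear functional on $\mathcal X$ with $\psi(s_k)=0$ and $\psi(s_j)=1$ for $j\ne k$. For any word $v$,

$$\|y_v-\lambda_{vk}s_k\|\le B\sum_{j\ne k}\lambda_{vj}=B\psi(y_v).$$

Thus $\|x_v-\lambda_{vk}x_a\|\le B\psi(y_v)+B(\sigma_a+\sigma_v)$. Taking the inner product with $\mathbf 1$ gives the same bound for $|1-\lambda_{vk}|$. Also $\psi(y_v)=\psi(y_v-s_k)\le\psi(x_v-x_a)+B(\sigma_a+\sigma_v)$. So a positive multiple $\psi_a$ of $\psi$, of norm at most $B$, satisfies

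$$\|x_v-x_a\|\le\psi_a(x_v-x_a)+B(\sigma_a+\sigma_v)\qquad\text{for all }v.\tag{12}$$

Fix one such $\psi_a$ for each word $a$ that is a generator of some candidate. Divide these words into groups within which the functionals differ by at most one in norm, and all $\sigma_a$ lie in one dyadic interval $[\varsigma,2\varsigma)$. By (R1), $\max_v\sigma_v/\min_v\sigma_v\le\sqrt{V/\kappa}$, so $B\log V$ groups suffice.

For $a,a'$ in the same group, add (12) for the pairs $(a,a')$ and $(a',a)$. This gives

$$2\|x_{a'}-x_a\|\le(\psi_a-\psi_{a'})(x_{a'}-x_a)+B\varsigma\le\|x_{a'}-x_a\|+B\varsigma.$$

The profiles in a group therefore have diameter at most $B\varsigma$.

For a candidate, put $s_k^\circ=s_k-\delta\sigma_{a_k}\sum_js_j$. This point lies in $\mathcal X$, within $B\sigma_{a_k}$ of $x_{a_k}$. All such points arising from one group lie in one ball of radius $B\varsigma$. Take a $\delta^2\varsigma$-net of each ball, and let $\mathcal N\subset\mathcal X$ be their union. Then $|\mathcal N|\le B\delta^{-2K}\log V$.

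STEP 3: *Rounding outward.* Given a candidate, choose $s'_k\in\mathcal N$ within $\delta^2\sigma_{a_k}$ of $s_k^\circ$. Choose $\Gamma'\in\mathcal G$ with $\|\Gamma-\Gamma'\|_*\le\delta$.

By Step 1, $s'_k=s_k-\sum_jE_{kj}s_j$, where $|E_{kj}-\delta\sigma_{a_k}|\le B\delta^2\sigma_{a_k}$. For small $\delta$, the matrix $E$ is nonnegative and its row sums are below one. Hence $(I-E)^{-1}=\sum_{i\ge0}E^i$ is nonnegative, and

$$\operatorname{cone}(s_1,\dots,s_K)\subseteq\operatorname{cone}(s'_1,\dots,s'_K).$$

Let $\mathcal K=(I+\Gamma')\operatorname{cone}(s'_1,\dots,s'_K)$. This closed cone contains $(I+\Gamma')y_v$ for every $v$. Moreover,

$$\|(I+\Gamma')y_v-q_v\|\le\|(\Gamma'-\Gamma)x_v\|+\|\Gamma'-\Gamma\|_{\rm op}\|y_v-x_v\|\le B\delta\sigma_v.\tag{13}$$

Since $\|s'_k-s_k\|\le B\delta\sigma_{a_k}$, we also have

$$\|(I+\Gamma')s'_k-q_{a_k}\|\le B\delta\sigma_{a_k}.\tag{14}$$

STEP 4: *The set $\mathcal W$.* At most $|\mathcal G||\mathcal N|^K$ cones $\mathcal K$ arise in this way. For each, choose a word $w$ that maximizes the $\|\cdot\|_{(w)}$-distance from $P_w$ to $\mathcal K$. Let $\mathcal W$ collect these words. If there are no candidates, let it be any single word.

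Given a candidate and its cone $\mathcal K$, define $Q'_{a_k}=f_{a_k}(I+\Gamma')s'_k$. For every other word, let $Q'_v$ be the point of $\mathcal K$ nearest to $P_v$ in $\|\cdot\|_{(v)}$. Then $Q'\in\mathcal S_K$.

By (14) and (6), $\|P_{a_k}-Q'_{a_k}\|_{(a_k)}\le\|P_{a_k}-Q_{a_k}\|_{(a_k)}+B\delta R$. For every other $v$, the choice of $w$ and (13) give

$$\|P_v-Q'_v\|_{(v)}\le\|P_w-f_w(I+\Gamma')y_w\|_{(w)}\le\|P_w-Q_w\|_{(w)}+B\delta R.$$

Since $\sqrt{\Lambda(P)}\le\max_v\|P_v-Q'_v\|_{(v)}$, the lemma follows. ∎

*Proof of part (c).* Put $\gamma=\epsilon/20$. Choose $\eta$ so that the factor in Lemma 3 is at most $1+\gamma$. Choose $\delta$ so that the error in Lemma 4 is at most $\gamma R$. Now $L$ is bounded by a constant, and for large $B_0$ the hypotheses of Lemmas 2–4 hold.

Condition on a pilot for which Lemma 2(b) holds. Take $\Phi$ from Lemma 3, and take $\mathcal W$ from Lemma 4 with $\mathcal F=\Phi(\mathbb R^L)$. Both are fixed given the pilot.

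We have $\log|\mathcal W|\le B'+K\log\log V$. Apply Lemma 1 at level $\beta/(3V)$ to all words, and at level $\beta/(3|\mathcal W|)$ to the words in $\mathcal W$. For large $V$, with conditional probability at least $1-2\beta/3$,

$$\sqrt{G(Z_v,\mu_v)}\le(1+\gamma)R\ \text{ for all }v,\qquad\sqrt{G(Z_w,\mu_w)}\le\gamma R\ \text{ for }w\in\mathcal W.$$

Suppose that on this event some $\nu$ satisfies (5). For large $V$, this implies

$$\sqrt{G(Z_v,\nu_v)}\le(1+\gamma)R\ \text{ for all }v,\qquad\sqrt{G(Z_{a_k},\nu_{a_k})}\le\gamma R\ \text{ for all }k.$$

Let $Q_v=\Phi\nu_v$. Then $Q\in\mathcal S_K$, with generators $a_1,\dots,a_K$. Applying Lemma 3 to the pairs $(Z_v,\mu_v)$ and $(Z_v,\nu_v)$ gives

$$\|P_v-Q_v\|_{(v)}\le(1+\gamma)\Big(\sqrt{G(Z_v,\mu_v)}+\sqrt{G(Z_v,\nu_v)}\Big).$$

This is at most $3R$ for every word, so $Q$ is a candidate. It is at most $(1+\gamma)(1+2\gamma)R$ for the words in $\mathcal W\cup\{a_1,\dots,a_K\}$. Lemma 4 yields

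$$\Lambda(P)\le(1+5\gamma)^2\log V<(1+\epsilon)\log V,$$

a contradiction. So the test rejects with probability at least $1-\beta$. ∎

### A.4 Proof of Theorem 3

We build an alternative that becomes separable when any one of many identical words is moved slightly. Put $\lambda=\epsilon/15$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\min\{V,n/(V\log V)\}\to\infty$, with $(K,\epsilon)$ fixed and uniformly in everything else.

STEP 1: *The alternative.* Let $\mathcal X$ be the space of vectors that are constant on each of the $K$ blocks. On this space $\max_d|y(d)|\le\sqrt{2K}\|y\|$. Take a unit vector $y_0\in\mathcal X$ with $\langle y_0,\mathbf 1\rangle=0$. For a small constant $c=c(K)>0$, put

$$\xi_1=\mathbf 1+cy_0,\qquad[y,z]=\sum_d\omega_d\frac{y(d)z(d)}{\xi_1(d)}.$$

Then $[y,\xi_1]=\langle y,\mathbf 1\rangle$. Under $[\cdot,\cdot]$, the vector $\xi_1$ has unit length and is orthogonal to $\mathbf 1-\xi_1$. We can therefore complete $\xi_1$ to a $[\cdot,\cdot]$-orthonormal basis $\xi_1,u_2,\dots,u_K$ of $\mathcal X$, rotated so that

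$$\mathbf 1-\xi_1=\frac hK\sum_{k\ge2}u_k,\qquad h=Kc\sqrt{\frac{[y_0,y_0]}{K-1}}.$$

Put $\xi_k=\xi_1+hu_k$ for $k\ge2$. Then $\frac1K\sum_{k=1}^K\xi_k=\mathbf 1$. Choose $c$ so that all entries of $\xi_1,\dots,\xi_K$ lie in $[3/4,5/4]$. The number $h$ is bounded above and below by positive constants depending only on $K$.

Let $M=\lfloor V/(K+1)\rfloor$ and $f=3/(4KM)$. Define $\tau>0$ by

$$nf\tau^2/2=(1-2\lambda)\log M.\tag{15}$$

Thus $\tau\asymp\sqrt{V\log V/n}=o(1)$. With $\upsilon=(1-\lambda)\tau/h$, add one more profile,

$$\xi_0=(1-\lambda)(\xi_1-\tau u_3)+\lambda\xi_2=(1-\lambda+\upsilon)\xi_1+\lambda\xi_2-\upsilon\xi_3.$$

Define masses

$$\pi_0=\frac1{4K(1-\lambda+\upsilon)},\quad\pi_1=\frac3{4K},\quad\pi_2=\frac1K-\lambda\pi_0,\quad\pi_3=\frac1K+\upsilon\pi_0,\quad\pi_k=\frac1K\ \ (k\ge4).$$

Then $\sum_{k=0}^K\pi_k\xi_k=\mathbf 1$. Eventually $\pi_0\in[1/(4K),1/(2K)]$ and $\pi_k\ge\pi_1$ for $k\ge2$.

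For each $k\ge1$, create $M$ words of *type* $k$, with profile $\xi_k$ and frequency $\pi_k/M$. The remaining words, of which there are at least $M$, have type 0 and profile $\xi_0$. One of them, $v_0$, has frequency $\pi_0/2$, and the others share $\pi_0/2$ equally.

This defines a positive column-stochastic matrix $P$ of rank $K$. It equals $AW$, where $W$ is the matrix of block indicators. Conditions (R1) and (R2) hold for small $\kappa$. Every unit $y\in\mathcal X$ has coordinates bounded in terms of $K$ in the basis $\xi_1,\dots,\xi_K$. By Cauchy–Schwarz, $\sum_{k\ge1}\langle\xi_k,y\rangle^2$ is bounded below, and (R3) follows. So $P$ is $\kappa$-regular for all $\kappa\le\kappa_0(K)$. Taking $\kappa_0\le1/2$ makes the floor in $\|\cdot\|_{(v)}$ inactive.

STEP 2: *The size of the violation.* On $\mathbb R^D$, define the linear functionals $z_1=[\cdot,\xi_1]$ and $z_k=[\cdot,u_k]$ for $k\ge2$. Put

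$$\psi_0=-z_3-(1-5\lambda)\tau z_1-\frac{2\tau}h\sum_{k\ne1,3}z_k,\qquad\psi_1=\frac{\lambda h}2z_1-\sum_{k\ge2}z_k,\qquad\psi_k=z_k-\frac h2z_1\ \ (k\ge2).$$

For $k\ge1$, we have $\psi_k(\xi_k)\ge\lambda h/2$ and $\psi_k(\xi_j)\le-\lambda h/2+\tau$ for $j\ne k$. The functional $\psi_0$ has norm $1+o(1)$ under $[\cdot,\cdot]$, and

$$\psi_0(\xi_0)=2\lambda\tau,\qquad\psi_0(\xi_1)=-(1-5\lambda)\tau,\qquad\psi_0(\xi_k)\le-\tfrac52\tau\ \ (k\ge2).$$

Suppose that $Q\in\mathcal S_K$ has $\max_v\|P_v-Q_v\|_{(v)}^2\le(1-6\lambda)^2nf\tau^2/2$. In the norm of $[\cdot,\cdot]$, the distance from $Q_v/f_v$ to $x_v$ is then

- at most $(1-6\lambda)\tau$ for type 1;
- at most $2\tau$ for types $k\ge2$;
- $O(\tau)$ for type 0, and $o(\tau)$ for $v_0$.

Consequently, for each $k=0,\dots,K$, the functional $\psi_k$ is positive on some row of $Q$ of type $k$ and negative on all rows of other types. A functional that is positive on a row must be positive on a generator. So each of the $K+1$ types contains a generator, which is impossible. By (15),

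$$\Lambda(P)\ge(1-6\lambda)^2(1-2\lambda)\log M\ge(1-14\lambda)\log M\ge(1-\epsilon)\log V$$

for large $V$.

Next let $C\in\mathcal C_K$. Its trace is $K$, so for some type $k$ the diagonal entries of that type sum to at most $K/(K+1)$. Since $0\le C_{vu}\le C_{uu}$, every word $v$ of that type satisfies

$$\psi_k\Big(x_v-\sum_uC_{vu}x_u\Big)\ge\frac{\psi_k(\xi_k)}{K+1}\ge\frac{2\lambda\tau}{K+1}.$$

There are at least $M$ such words, and the functionals have bounded norms. Hence $\Delta_2(P)\ge b_0\sqrt{V\log V/n}$.

STEP 3: *Nearby null models.* For a word $j$ of type 1, replace row $j$ of $P$ by $f\xi_1'$, where $\xi'_1=\xi_1-\tau u_3$. Rescale the columns to sum to one, and call the result $P^j$. We have

$$\xi_0=(1-\lambda)\xi_1'+\lambda\xi_2,\qquad\xi_1=\frac{h\xi'_1+\tau\xi_3}{h+\tau}.$$

Thus $P^j$ has rank $K$ and is generated by word $j$ and one word of each type $2,\dots,K$. It comes from a point of $\Theta_0$.

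STEP 4: *The alternative cannot be told apart from them.* Write $\mathbb E$ for expectation under $P$, and $\mathbb E_j$, $\mathbb P_j$ for expectation and probability under $P^j$. The likelihood ratio $\mathcal L_j$ of $P^j$ to $P$ is a product over tokens. A token $X$ in document $d$ contributes

$$r_j=\frac{1-\mathbf 1\{X=j\}\,\tau u_3(d)/\xi_1(d)}{1-f\tau u_3(d)}.$$

For $i\ne j$,

$$\mathbb E[r_ir_j]=\frac{1-2f\tau u_3(d)}{(1-f\tau u_3(d))^2}\le1,$$

so $\mathbb E[\mathcal L_i\mathcal L_j]\le1$.

We also have $|r_j-1|=O(\tau)$ and $\mathbb E(r_j-1)^2\le(1+o(1))f\tau^2u_3(d)^2/\xi_1(d)$. Summed over all tokens, the latter bound is $(1+o(1))nf\tau^2$. Taylor expansion gives

$$\mathbb E_j\log r_j=\mathbb E[r_j\log r_j-r_j+1]\le(\tfrac12+o(1))\,\mathbb E(r_j-1)^2,\qquad\mathbb E_j\log^2r_j\le2\,\mathbb E(r_j-1)^2.$$

By (15), under $P^j$ the variable $\log\mathcal L_j$ has mean at most $(1-2\lambda+o(1))\log M$ and variance $O(\log M)$. Chebyshev's inequality gives $\mathbb P_j(\mathcal L_j>M^{1-\lambda})=o(1)$.

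Put $\bar{\mathcal L}=M^{-1}\sum_j\mathcal L_j\mathbf 1\{\mathcal L_j\le M^{1-\lambda}\}$. Then $\mathbb E\bar{\mathcal L}=1-o(1)$ and $\mathbb E\bar{\mathcal L}^2\le1+M^{-\lambda}$. Hence $\mathbb E|\bar{\mathcal L}-1|=o(1)$. Every valid test $\phi$ therefore satisfies

$$\mathbb E[\phi]\le\mathbb E[\phi\bar{\mathcal L}]+o(1)\le\frac1M\sum_j\mathbb E_j[\phi]+o(1)\le\alpha+o(1).\qquad∎$$

### A.5 Proof of Proposition 1

Let $e\in\mathbb R^D$ equal $1$ on half of the documents and $-1$ on the rest. Pair the documents within each half. Let $s$ equal $(1,-1)$ or $(-1,1)$ on each pair, so that $\mathbf 1,e,s$ are orthonormal. With $N$ the common length, put $\tau^2=\epsilon/(64N\sqrt D)$.

Let $P^s$ have four words of frequency $1/4$, with profiles $\mathbf 1\pm e/8$ and $\mathbf 1\pm\tau s$. These lie in the triangle with nonnegative vertices $\mathbf 1+s$ and $\mathbf 1-s/2\pm e/2$. So $P^s$ is a three-topic model, and it satisfies (R1) and (R2).

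Consider the four functionals

$$\pm\langle\cdot,e\rangle-\tfrac1{16}\langle\cdot,\mathbf 1\rangle,\qquad\pm\langle\cdot,s\rangle-\tfrac\tau2\langle\cdot,\mathbf 1\rangle.$$

Each is at least $\tau/2$ on one profile and at most $-\tau/2$ on the other three. As in Step 2 of Appendix A.4, any $Q\in\mathcal S_3$ must move some profile by at least $\tau/4$. By (6), $\Lambda(P^s)\ge n\tau^2/256=b_0\epsilon\sqrt D$, with $b_0=2^{-14}$.

Let $P^0$ be the matrix obtained by setting $\tau=0$. It is the limit, as $\delta\to0$, of the null models with profiles $\mathbf 1\pm e/8-\delta s$, $\mathbf 1+\delta s$ and $\mathbf 1+\delta s$. A valid test therefore rejects with probability at most $\alpha$ under $P^0$.

Draw $s$ and $s'$ independently and uniformly. The likelihood ratio of the mixture of the $P^s$ to $P^0$ has second moment

$$\mathbb E_{s,s'}\prod_d\Big(1+\frac{\tau^2s(d)s'(d)}2\Big)^N\le\cosh(N\tau^2)^{D/2}\le e^{DN^2\tau^4/4}\le1+\epsilon^2.$$

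The mixture is thus within $\epsilon$ of $P^0$ in total variation. So the power is at most $\alpha+\epsilon$ at some $P^s$. ∎
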